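\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Almost Sure Convergence of Low-Rank Federated Learning\\ under Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSLR learns a low-rank model shared by $M$ clients. Its iterates are known to converge under the Kurdyka--\L{}ojasiewicz (KL) property, provided that every client solves its subproblem exactly in every round. However, the version used in practice samples $P$ clients per round and solves the subproblems inexactly. For this version, existing nonconvex results only show that cluster points are stationary. We prove that, with a constant step size, the whole sequence almost surely has finite length and converges to a stationary point. The regularizer may be nonconvex, and one local gradient step is enough. For $L$-smooth losses the step size may be of order $\min\{P^{3/2}/M,\sqrt{P/M}\}/L$, up to a logarithm of $1/(1-\theta)$, where $\theta$ is the KL exponent. The earlier, subsequential result requires order $P/(ML)$. We also obtain stationarity rates on a set of rounds of density one, and last-iterate rates when the limit is a local minimizer. The main tool is a KL argument for a potential that may increase with small probability and may cross its limiting value infinitely often.
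\end{abstract}

\section{Introduction}
Personalized federated learning equips each client with a model that combines shared and private information. In FedSLR \citep{huang2023}, the shared part is a low-rank global knowledge representation (GKR), and the private part is a sparse correction. The main theorem of that paper (its Theorem~2) says that the GKR sequence converges to a stationary point, at a rate governed by a KL exponent. It assumes full participation and exact local minimization.

Neither assumption holds in the experiments of \citet{huang2023}. They run their Algorithm~2, in which the server samples a few clients and averages only the models that these clients return. This is a composite form of FedDyn \citep{acar2021}. The strongest nonconvex guarantee that we know for it is due to \citet{dai2026}: almost surely, all cluster points are stationary. That conclusion allows the GKR to wander forever along a set of stationary points, whereas the personalized problems of FedSLR are defined in terms of a single limiting GKR. This leads to the following question.
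\begin{quote}
Does the whole GKR sequence still converge when clients are sampled and local training is inexact?
\end{quote}

The difficulty is that sampling destroys monotonicity. The usual KL proof applies the concave map $x\mapsto x^{1-\theta}$ to the gap between a decreasing potential and its limit. Under sampling the potential decreases only in expectation, so the gap can be negative. The odd extension of the map is convex on the negative axis, and there Jensen's inequality goes the wrong way. Expected descent alone cannot repair this (Proposition~\ref{prop:gamble}). We show that, over blocks of rounds, the potential decreases with high probability. We then prove that this makes a signed power of the gap a supermartingale on both sides of zero.

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove almost sure finite length and whole-sequence convergence for every sample size $P$ (Theorem~\ref{thm:main}). We assume neither bounded gradients, nor exact local solutions, nor a convex regularizer, and the limit may be a saddle point. At $P=M$, the theorem covers all step sizes below the bound $1/(2L)$ of \citet{huang2023}.
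\item We enlarge the order of the admissible step size by the factor $\min\{\sqrt P,\sqrt{M/P}\}$ over \citet{dai2026} (Theorem~\ref{thm:sub}). For $P\ge\sqrt M$, the new order is optimal for a bound in expectation (Proposition~\ref{prop:step}).
\item We give rates. A stationarity rate holds outside a set of rounds of density zero, whatever the limit is (Theorem~\ref{thm:main}). If the limit is a local minimizer, the last iterate attains the rates of full participation, up to a logarithm in the sublinear case (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related Work}
\textbf{Federated splitting methods.} With full participation, the first phase of FedSLR is Douglas--Rachford splitting, whose nonconvex theory was developed by \citet{li2016} and \citet{themelis2020}. There are two ways to admit absent clients. The first keeps their old models in the server average, as in FedDR \citep{trandinh2021} and FedADMM \citep{zhou2023}. With exact solves, this preserves descent along every sample path. \citet{latafat2022} use such descent to prove convergence of the related Finito/MISO method under the KL property and essentially cyclic sampling. The second way, taken by FedDyn and FedSLR, averages only the fresh models. For it, \citet[Theorem~11]{dai2026} prove asymptotic stationarity with a weakly convex regularizer and step size $O(P/(ML))$. Convergence of the iterates is known under convexity \citep{dai2026} and under averaged strong convexity \citep{daiyan2026}.

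\textbf{Variance reduction.} The auxiliary variables of FedSLR act like the gradient table of SAGA. Our proof of Theorem~\ref{thm:sub} follows the standard analysis of such tables. The scale $P^{3/2}/M$ is the one found for proximal SAGA by \citet{reddi2016}. The additional scale $\sqrt{P/M}$ comes from local training.

\textbf{The KL property in stochastic optimization.} In the deterministic case, convergence and rates follow from the arguments of \citet{attouch2009}. \citet{tadic2015} and \citet{dereich2024} treat stochastic gradient methods with vanishing step sizes. From the latter we take the idea of working at each of countably many critical levels, and of accounting for paths that drop below the level. \citet{chouzenoux2023} obtain almost sure convergence under extra hypotheses that relate the values along the process to their random limit. \citet{driggs2021} state finite-length results for variance-reduced proximal methods. Their argument passes through a KL inequality between expectations, valid from a deterministic iteration on. The pointwise inequality becomes available only at an iteration that depends on the path. In view of Proposition~\ref{prop:gamble}, we work with the pointwise inequality throughout.

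\section{Problem Setup}
Client $i\in[M]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$.

\textbf{GKR problem.} We seek a stationary point of the regularized average:
\[
\textbf{(P1)}\qquad \text{find } w^* \text{ with } 0\in\partial F(w^*),\qquad F:=f+\cR,\qquad f:=\frac1M\sum_{i=1}^M f_i .
\]
Here $\partial$ is the limiting subdifferential. In \citet{huang2023}, $\cR(w)=\lambda\sum_l\|W_l\|_*$ is a multiple of the sum of the nuclear norms of the layers. We allow other regularizers, including rank constraints. The personalized components do not affect the GKR, and we do not study them.

\section{Methodology}
We analyze Algorithm~2 of \citet{huang2023}, writing $\eta$ for its global step size.\footnote{The aggregation line of that algorithm is printed with $\gamma_{i,t+1}/\eta$. We read $\eta\gamma_{i,t+1}$, as in Algorithm~1 of the same paper and in \citet{dai2026}.} The initial values $w_0\in\operatorname{dom}\cR$, $w_{i,0}$ and $\gamma_{i,0}$ are deterministic. In round $t$, the server draws a uniformly random set $S_t\subseteq[M]$ of size $P$, independently of the past.

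\textbf{Client side.} Let $x_{i,t}$ be the output of the local solver of client $i$ for the subproblem
\begin{equation}\label{eq:local}
\text{(Local Phase)}\qquad \min_x\ Q_{i,t}(x):=f_i(x)-\langle\gamma_{i,t},x\rangle+\frac1{2\eta}\|x-w_t\|^2 .
\end{equation}
This point is defined for every $i$, but only the sampled clients compute it. For $i\in S_t$,
\begin{equation}\label{eq:aux}
\text{(Auxiliary Variable Update)}\qquad w_{i,t+1}=x_{i,t},\qquad \gamma_{i,t+1}=\gamma_{i,t}+\frac1\eta(w_t-x_{i,t}).
\end{equation}
The other clients keep $w_{i,t}$ and $\gamma_{i,t}$.

\textbf{Server side.} The new GKR is
\begin{equation}\label{eq:agg}
\text{(Aggregation)}\qquad w_{t+1}\in\Prox_{\eta\cR}\Big(\frac1P\sum_{i\in S_t}w_{i,t+1}-\frac\eta M\sum_{i=1}^M\gamma_{i,t+1}\Big),
\end{equation}
with ties broken by a fixed rule. For $P=M$ and exact local solutions, this is the iteration covered by Theorem~2 of \citet{huang2023}.

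\section{Theoretical Analysis}
Let $\cF_t$ be generated by $S_0,\dots,S_{t-1}$, and write $\E_t=\E[\,\cdot\mid\cF_t]$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}
\begin{assumption}[Objective]\label{as:obj}
$\cR$ is proper, lower semicontinuous and bounded below, and $F$ has bounded sublevel sets.
\end{assumption}
\begin{assumption}[Local accuracy]\label{as:local}
Each $x_{i,t}$ is $\cF_t$-measurable, and $\eta\|\nabla Q_{i,t}(x_{i,t})\|\le\sigma\|x_{i,t}-w_t\|$ for a fixed $\sigma\in[0,1/4]$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:obj} holds for the nuclear norm model whenever $\lambda>0$ and $f$ is bounded below. Assumption~\ref{as:local} is the relative-error criterion of \citet{dai2026}. If $\eta L\le1/8$, any number $K\ge1$ of gradient steps on $Q_{i,t}$, of size $\eta$ and started at $w_t$, satisfies it with $\sigma=2(\eta L)^K$. Indeed, the gradient step is an $\eta L$-contraction. If the first step has length $a$, then step $K+1$ has length at most $(\eta L)^Ka$, while the $K$-th iterate is at distance at least $a/2$ from $w_t$.
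\end{remark}

Throughout the paper,
\[
p:=P/M,\qquad \alpha:=\eta L,\qquad \chi:=P^{-1/2}+p+\alpha+\sigma .
\]
We use three conditions on the parameters. The last two involve a number $\beta\in(0,1/2]$.
\begin{gather}
\alpha\chi\le p/81, \tag{S}\label{cS}\\
\alpha\chi\le \frac{p}{5000\log(e/\beta)}, \tag{A}\label{cA}\\
\cR\text{ is convex},\quad \sigma=0,\quad \gamma_{i,0}=\nabla f_i(w_{i,0}),\quad \alpha<\tfrac12,\quad 1-p\le\frac{\beta(1-2\alpha)}{1000}. \tag{B}\label{cB}
\end{gather}
Condition~\eqref{cA} implies \eqref{cS}, and it can be met for every $P$. Condition~\eqref{cB} admits every $\eta<1/(2L)$ when almost all clients take part. For $P=M$, its requirement on the initialization holds automatically after one round. We have not optimized the numerical constants.

\begin{theorem}[Subsequence convergence]\label{thm:sub}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold, together with \eqref{cS} or \eqref{cB}. Almost surely, $(w_t)$ is bounded, $F(w_t)$ converges to a finite limit $F_\infty$, and every cluster point of $(w_t)$ is stationary with value $F_\infty$. Under \eqref{cS}, moreover,
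\begin{equation}\label{eq:complexity}
\sum_{t\ge1}\E\dist^2(0,\partial F(w_t))\le\frac{48\,(F(w_0)-\inf F)}{\eta}+\frac{4p}{5\alpha^2M}\sum_{i=1}^M\|\gamma_{i,0}-\nabla f_i(w_0)\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
If $\sigma=O(P^{-1/2}+\sqrt p)$, then \eqref{cS} allows $\eta L$ of order $\min\{p\sqrt P,\sqrt p\}$. This covers exact solves and any number of local gradient steps. For constant $\sigma$ it allows order $p$, as in \citet{dai2026}.
\end{remark}

For convergence of the whole sequence we add the KL property, defined in Appendix~\ref{app:kl}.

\begin{assumption}[KL property]\label{as:kl}
There is $\theta\in[1/2,1)$ such that $F$ has the two-sided KL property with exponent $\theta$ at every stationary point.
\end{assumption}

\begin{remark}
The two-sided inequality holds at each stationary point, with some exponent, for continuous subanalytic functions \citep{bolte2007} and for lower semicontinuous semialgebraic functions \citep{bdls2007}. This includes the nuclear norm model with analytic losses. Our proofs use it only at cluster points. If the exponent varies, the conclusions below therefore hold almost surely on the event that every cluster point has exponent $\theta$. \citet{huang2023} assume the one-sided inequality, for a potential function. We use both sides because $F(w_t)$ can fall below its limit.
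\end{remark}

The next theorem is our main result.

\begin{theorem}[Global convergence under partial participation]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:kl} hold, and suppose that \eqref{cA} or \eqref{cB} holds for some $\beta\in(0,1-\theta]$. Put $s:=(2\theta-1+\beta)/\theta\in(0,1]$. Then, almost surely,
\begin{equation}\label{eq:summable}
\sum_{t\ge1}\Big(\|w_{t+1}-w_t\|^s+\dist^s(0,\partial F(w_t))\Big)<\infty .
\end{equation}
Moreover, the following hold almost surely.
\begin{itemize}[leftmargin=*]
\item The sequence $(w_t)$ has finite length and converges to a stationary point $w^*$ of (P1). For every $i$, $w_{i,t}\to w^*$ and $\gamma_{i,t}\to\nabla f_i(w^*)$.
\item For all $t$ outside a set of density zero, $\dist(0,\partial F(w_t))\le t^{-\theta/(2\theta-1+\beta)}$.
\end{itemize}
\end{theorem}

\begin{remark}
For convergence alone, take $\beta=1-\theta$. Passing from Theorem~\ref{thm:sub} to Theorem~\ref{thm:main} then reduces the step size by a factor of at most $O(\log\frac e{1-\theta})$. The proof under \eqref{cA} also applies to minibatch proximal SAGA, as noted after Lemma~\ref{lem:round}.
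\end{remark}

We next turn to the last iterate. Here condition~\eqref{cS}, which does not involve $\theta$, is sufficient.

\begin{theorem}[Last-iterate rates]\label{thm:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:kl} hold, together with \eqref{cS} or \eqref{cB}. Let $\mathcal E$ be the event that $F(w_t)\ge F_\infty$ for all large $t$. Almost surely on $\mathcal E$, $(w_t)$ converges to a stationary point $w^*$ at the following rates.
\begin{itemize}[leftmargin=*]
\item Case $\theta=1/2$. For some $q\in(0,1)$,
\[
\|w_t-w^*\|+\dist(0,\partial F(w_t))=O(q^t).
\]
\item Case $\theta\in(1/2,1)$.
\[
\|w_t-w^*\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\log t\big),\qquad \dist(0,\partial F(w_t))=O\big(t^{-\frac1{4\theta-2}}\log t\big).
\]
\end{itemize}
The constants, including $q$, may depend on the path. If $P=M$, the restriction to $\mathcal E$ and the logarithms can be dropped.
\end{theorem}

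\begin{remark}
The event $\mathcal E$ occurs whenever the limit in Theorem~\ref{thm:main} is a local minimizer. For $P=M$ we recover the linear and sublinear rates of \citet{huang2023}. Their sublinear exponent is printed as $4\theta-2$, but their proof gives $1/(4\theta-2)$. Their cases $\theta<1/2$ do not arise, because their potential grows quadratically in the local variables and has a Lipschitz gradient in them.
\end{remark}

Two examples mark the limits of these results. The first shows that the step size in Theorem~\ref{thm:sub} must shrink with $p$.

\begin{proposition}[Necessary order of the step size]\label{prop:step}
Let $M$ be even and $\sqrt p<\eta L<1$. There are $L$-smooth quadratic losses on $\mathbb R$ with strongly convex average, and an initialization, such that $\E|F'(w_t)|^2\to\infty$ for $\cR=0$ and exact local solves.
\end{proposition}

The second concerns the scalar inequalities on which KL proofs rest. In it, $V_k$ plays the role of a potential and $B_k$ that of a squared step.

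\begin{proposition}[Expected descent is not enough]\label{prop:gamble}
Let $\theta\in(1/2,1)$. There are adapted sequences $V_k\ge-2$ and $B_k\ge0$ with the following properties. Given the past, $V_{k+1}=V_k-B_k$ with probability $\theta$, and $V_{k+1}=V_k+B_k$ otherwise. Almost surely, $V_k$ has a limit $V_\infty$, and $|V_{k+1}-V_\infty|^{2\theta}\le6B_k$ for all large $k$. Nevertheless, $\sum_k\sqrt{B_k}=\infty$ with positive probability.
\end{proposition}

\begin{remark}
Our key Lemma~\ref{lem:key} tolerates increases whose probability is a small multiple of $1-\theta$. Proposition~\ref{prop:gamble} shows that this order is optimal for the lemma. The example is not a trajectory of FedSLR, so it does not show that the algorithm needs the logarithm in \eqref{cA}.
\end{remark}

\section{Conclusion}
We have extended whole-sequence convergence of FedSLR to random partial participation, inexact local training and nonconvex regularizers. The admissible step sizes are of larger order than those previously known to give stationary cluster points. We do not know whether the dependence of \eqref{cA} on the KL exponent can be removed, or whether last-iterate rates hold outside $\mathcal E$ when $P<M$. Local solvers with persistent gradient noise are also not covered.

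\appendix
\section{Missing contents in theoretical analysis}
Every $\cF_t$ is finite, so all expectations involving finitely many rounds exist. Assumptions~\ref{as:smooth} and~\ref{as:obj} imply $\inf F>-\infty$. The letters $c,C$ denote positive constants that do not depend on the round.

\subsection{Definition of KL property}\label{app:kl}
\begin{definition}[Two-sided KL property]
$F$ has the two-sided KL property with exponent $\theta$ at $\bar w\in\operatorname{dom}F$ if there are $C,\epsilon>0$ such that
\[
|F(w)-F(\bar w)|^\theta\le C\dist(0,\partial F(w))
\]
whenever $\|w-\bar w\|<\epsilon$ and $|F(w)-F(\bar w)|<\epsilon$.
\end{definition}

\subsection{Facts}
Define
\[
u_{i,t}:=\eta(\gamma_{i,t}-\nabla f_i(w_t)),\qquad v_{i,t}:=x_{i,t}-w_t,\qquad n_t^2:=\frac1M\sum_i\|u_{i,t}\|^2,\qquad d_t:=\|w_{t+1}-w_t\|.
\]
Let $\bar u_t$ and $\bar v_t$ be the averages over all clients, and let $\bar v^S_t$ be the average of $v_{i,t}$ over $S_t$.

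\begin{fact}[Perturbed proximal gradient form]\label{fact:form}
Put $e_t:=(1+p)\bar v^S_t-\bar u_t$ and $y_t:=w_t-\eta\nabla f(w_t)+e_t$. Then $w_{t+1}\in\Prox_{\eta\cR}(y_t)$, and
\begin{gather}
u_{i,t+1}=u_{i,t}-\ind\{i\in S_t\}v_{i,t}-\eta(\nabla f_i(w_{t+1})-\nabla f_i(w_t)),\label{eq:u}\\
\eta\dist(0,\partial F(w_{t+1}))\le(1+\alpha)d_t+\|e_t\|.\label{eq:subgrad}
\end{gather}
\end{fact}
\begin{proof}
By \eqref{eq:aux}, $\eta\gamma_{i,t+1}=\eta\gamma_{i,t}-\ind\{i\in S_t\}v_{i,t}$. This gives \eqref{eq:u}, and also $\frac\eta M\sum_i\gamma_{i,t+1}=\eta\nabla f(w_t)+\bar u_t-p\bar v^S_t$. Hence $y_t$ is the argument in \eqref{eq:agg}. The inclusion $(y_t-w_{t+1})/\eta\in\partial\cR(w_{t+1})$ gives \eqref{eq:subgrad}.
\end{proof}

\begin{fact}[Countably many stationary values]\label{fact:count}
Under Assumption~\ref{as:kl}, the set $\Lambda$ of values of $F$ at stationary points is countable.
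\end{fact}
\begin{proof}
By the KL inequality, the last coordinate is locally constant on the set $\{(w,F(w)):0\in\partial F(w)\}\subseteq\mathbb R^{d+1}$. Every open cover of this set has a countable subcover.
\end{proof}

\subsection{Missing proof of Theorem~\ref{thm:sub}}
\textbf{Proof sketch.} i) We bound the sampling error. ii) We show that $e_t$ is controlled by $n_t$, and that sampling contracts $n_t$. iii) These estimates give a potential that decreases in expectation. Under \eqref{cB}, the potential of \citet{huang2023} serves the same purpose.

\subsubsection{Key lemmas}
\begin{lemma}[Sampling error]\label{lem:sample}
Let $q_1,\dots,q_M\in\mathbb R^d$ satisfy $\sum_iq_i=0$ and $\sum_i\|q_i\|^2\le1$. Let $S$ be a uniformly random subset of size $P$, and put $\zeta=\|\sum_{i\in S}q_i\|^2$. Then $\zeta\le P$, $\E\zeta\le p$ and $\E e^{\zeta/32}\le e^{p/2}$.
\end{lemma}
\begin{proof}
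We may assume $M\ge2$. The first bound is the Cauchy--Schwarz inequality. The second follows from $\E\zeta=p\frac{M-P}{M-1}\sum_i\|q_i\|^2$.

For the third, let $b_i=\ind\{i\in S\}$. These indicators are negatively associated \citep{joagdev1983}. In particular, $\E\prod_ie^{a_ib_i}\le\prod_i\E e^{a_ib_i}$ if the real numbers $a_i$ are all nonnegative or all nonpositive. From $e^y\le y+e^{y^2}$ and convexity in $(b_i-p)^2\in[0,1]$,
\[
\E e^{a(b_i-p)}\le\E e^{a^2(b_i-p)^2}\le1+p(e^{a^2}-1).
\]
Also, $(1+p(x-1))(1+p(y-1))\le1+p(xy-1)$ for $x,y\ge1$. For arbitrary real $a_i$, split the indices by sign and use $e^{X+Y}\le(e^{2X}+e^{2Y})/2$. This gives
\[
\E\exp\Big(\sum_ia_i(b_i-p)\Big)\le1+p\Big(\exp\Big(4\sum_ia_i^2\Big)-1\Big).
\]
Take $a_i=\langle\xi,q_i\rangle/4$ for an independent standard Gaussian vector $\xi$, and average over $\xi$. Since $\sum_iq_i=0$, the left side becomes $\E e^{\zeta/32}$. By Jensen's inequality with the weights $\|q_i\|^2$, we have $\E\exp(\frac14\sum_i\langle\xi,q_i\rangle^2)\le\E e^{\xi_1^2/4}=\sqrt2$. Hence $\E e^{\zeta/32}\le1+p/2\le e^{p/2}$.
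\end{proof}

Let $\zeta_t$ be the variable of Lemma~\ref{lem:sample} for $S=S_t$ and $q_i=(v_{i,t}-\bar v_t)/(\sum_l\|v_{l,t}\|^2)^{1/2}$. Set $\zeta_t=0$ if the denominator vanishes. The lemma applies conditionally on $\cF_t$.

\begin{lemma}[One round]\label{lem:round}
Under \eqref{cS}, there are $\cF_{t+1}$-measurable $Y_t\in[0,1]$ with $\E_tY_t^2\le1-3p/4$ such that
\begin{gather}
n_{t+1}\le Y_tn_t+\alpha d_t,\label{eq:n}\\
\|v_{i,t}\|\le\tfrac32\|u_{i,t}\|,\qquad \|e_t\|^2\le9\chi^2(1+\zeta_t/p)\,n_t^2,\label{eq:e}\\
6\eta F(w_{t+1})\le6\eta F(w_t)-d_t^2+81\chi^2(1+\zeta_t/p)\,n_t^2.\label{eq:F}
\end{gather}
\end{lemma}
\begin{proof}
Since $\chi\ge p$, condition~\eqref{cS} gives $\alpha\le1/81$. Thus $\kappa:=\alpha+\sigma\le1/3$. The identity
\[
\eta\nabla Q_{i,t}(x_{i,t})=v_{i,t}-u_{i,t}+\eta(\nabla f_i(x_{i,t})-\nabla f_i(w_t))
\]
gives $\|v_{i,t}-u_{i,t}\|\le\kappa\|v_{i,t}\|$. Therefore $\|v_{i,t}\|\le\frac32\|u_{i,t}\|$ and $\|v_{i,t}-u_{i,t}\|\le\frac12\|u_{i,t}\|$.

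\textbf{Bounding $n_{t+1}$.} By \eqref{eq:u} and the triangle inequality, \eqref{eq:n} holds with
\[
Y_t^2=1-\frac34\cdot\frac{\sum_{i\in S_t}\|u_{i,t}\|^2}{\sum_i\|u_{i,t}\|^2},
\]
whose conditional mean is $1-3p/4$. If $n_t=0$, take $Y_t=0$.

\textbf{Bounding $e_t$.} Write $e_t=(1+p)(\bar v^S_t-\bar v_t)+p\bar v_t+(\bar v_t-\bar u_t)$. Let $\nu^2=\frac1M\sum_i\|v_{i,t}\|^2$, so that $\nu\le\frac32n_t$. By definition, $\|\bar v^S_t-\bar v_t\|^2=\zeta_t\nu^2/(pP)$. Hence
\[
\|e_t\|\le\big(2P^{-1/2}\sqrt{\zeta_t/p}+p+\kappa\big)\nu\le3\chi\max\{1,\sqrt{\zeta_t/p}\}\,n_t .
\]

\textbf{Bounding $F(w_{t+1})$.} Compare $w_{t+1}$ with $w_t$ in the problem defining $\Prox_{\eta\cR}(y_t)$, and add the descent inequality for $f$. This gives
\[
\eta F(w_{t+1})-\eta F(w_t)\le-\tfrac{1-\alpha}2d_t^2+\|e_t\|d_t\le-\tfrac16d_t^2+\tfrac32\|e_t\|^2 .
\]
Together with \eqref{eq:e}, this proves \eqref{eq:F}.
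\end{proof}

Minibatch proximal SAGA has the form of Fact~\ref{fact:form} with $v_{i,t}=u_{i,t}$ and $e_t=\bar v^S_t-\bar v_t$. It therefore satisfies Lemma~\ref{lem:round} as well.

\begin{definition}[Potential function]\label{def:pot}
When working under \eqref{cS}, set
\[
c_0:=6\eta,\qquad \rho_t:=n_t,\qquad \cD_t:=c_0F(w_t)+\frac p{10\alpha^2}n_t^2 .
\]
When working under \eqref{cB}, set $c_0:=\eta/(1-2\alpha)$, $\rho_t^2:=\frac1M\sum_i\|w_t-w_{i,t}\|^2$ and
\[
\cD_t:=c_0\Big(\cR(w_t)+\frac1M\sum_i\Big[f_i(w_{i,t})+\langle\gamma_{i,t},w_t-w_{i,t}\rangle+\frac1{2\eta}\|w_t-w_{i,t}\|^2\Big]\Big).
\]
In both cases, put $g_t:=(d_t^2+\rho_t^2)^{1/2}$.
\end{definition}

\begin{lemma}[One round near full participation]\label{lem:near}
Under \eqref{cB}, $\gamma_{i,t}=\nabla f_i(w_{i,t})$ and $\|v_{i,t}\|\le\|w_t-w_{i,t}\|$ for all $i$ and $t$. Moreover, there are $I_t\in[0,1]$ with $\E_tI_t\le1-p$ such that
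\begin{equation}\label{eq:near}
\cD_{t+1}\le\cD_t-\tfrac14g_t^2+\big(\tfrac14I_t+\tfrac1{16}\big)\rho_t^2 .
\end{equation}
\end{lemma}
\begin{proof}
The identity for $\gamma_{i,t}$ follows by induction from $\nabla Q_{i,t}(x_{i,t})=0$ and \eqref{eq:aux}.

\textbf{Client step.} This is the computation in Lemma~3 of \citet{huang2023}. Put $a=x_{i,t}-w_{i,t}$ and $b=\eta(\nabla f_i(x_{i,t})-\nabla f_i(w_{i,t}))$. Then $\|b\|\le\alpha\|a\|$, $w_t-x_{i,t}=b$ and $w_t-w_{i,t}=a+b$. Since $\alpha<1/2$, we get $\|v_{i,t}\|=\|b\|\le\|a+b\|$. Let
\[
T(x)=\eta f_i(x)+\eta\langle\nabla f_i(x),w_t-x\rangle+\tfrac12\|w_t-x\|^2 .
\]
Expanding the squares gives
\begin{align*}
T(w_{i,t})-T(x_{i,t})&=\eta\big[f_i(w_{i,t})-f_i(x_{i,t})+\langle\nabla f_i(x_{i,t}),a\rangle\big]+\tfrac12\|a\|^2-\|b\|^2\\
&\ge\tfrac12(1-2\alpha)(1+\alpha)\|a\|^2\ge\tfrac14(1-2\alpha)\|w_t-w_{i,t}\|^2 .
\end{align*}
Let $I_t$ be the fraction of $\rho_t^2$ contributed by the clients outside $S_t$, with $I_t=0$ if $\rho_t=0$. The client updates lower the potential by at least $(1-I_t)\rho_t^2/4$.

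\textbf{Server step.} With the new client variables fixed, $(1-2\alpha)\cD$ is a $1$-strongly convex function of the server variable $w$. By \eqref{eq:agg}, $w_{t+1}$ minimizes this function minus $\langle\delta,w\rangle$, where
\[
\delta=\frac1M\sum_i\Big(\frac{\ind\{i\in S_t\}}p-1\Big)(w_{i,t+1}-w_t).
\]
The Cauchy--Schwarz inequality gives $\|\delta\|^2\le\frac{1-p}p\rho_t^2\le\frac{1-2\alpha}{16}\rho_t^2$. The server step therefore changes $(1-2\alpha)\cD$ by at most
\[
\|\delta\|d_t-\tfrac12d_t^2\le\tfrac{1-2\alpha}{16}\rho_t^2-\tfrac14d_t^2 .
\]
Divide by $1-2\alpha\le1$ and add the client step.
\end{proof}

\begin{lemma}[Expected descent]\label{lem:exp}
Under \eqref{cS} or \eqref{cB},
\begin{equation}\label{eq:compare}
0\le\cD_t-c_0F(w_t)\le C\rho_t^2,\qquad \rho_{t+1}\le\rho_t+d_t,\qquad n_t+\|e_t\|+\max_i\|v_{i,t}\|\le C\rho_t .
\end{equation}
Moreover, there are $\cF_{t+1}$-measurable $U_t$ such that
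\begin{equation}\label{eq:exp}
\cD_{t+1}+c\,d_t^2\le U_t,\qquad U_t\ge c_0F(w_t),\qquad \E_tU_t\le\cD_t-c\rho_t^2 .
\end{equation}
The constants are deterministic.
\end{lemma}
\begin{proof}
Under \eqref{cS}, the bounds \eqref{eq:compare} follow from Lemma~\ref{lem:round} and $\zeta_t\le P$. By \eqref{eq:n},
\[
n_{t+1}^2\le(1+p/4)Y_t^2n_t^2+5\alpha^2d_t^2/p .
\]
Combining this with \eqref{eq:F} gives $\cD_{t+1}+\frac12d_t^2\le U_t$, where
\[
U_t:=6\eta F(w_t)+\Big[81\chi^2(1+\zeta_t/p)+\frac p{10\alpha^2}(1+p/4)Y_t^2\Big]n_t^2 .
\]
We have $(1+p/4)(1-3p/4)\le1-p/2$, and \eqref{cS} gives $p^2/(20\alpha^2)\ge324\chi^2$. Therefore
\begin{equation}\label{eq:explicit}
\E_t\big[\cD_{t+1}+\tfrac12d_t^2\big]\le\E_tU_t\le\cD_t-162\chi^2n_t^2 .
\end{equation}

Under \eqref{cB}, smoothness gives
\[
\tfrac{1-\alpha}2\rho_t^2\le(1-2\alpha)(\cD_t-c_0F(w_t))\le\tfrac{1+\alpha}2\rho_t^2,\qquad \|u_{i,t}\|\le\alpha\|w_t-w_{i,t}\| .
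\]
These bounds and Lemma~\ref{lem:near} imply \eqref{eq:compare}. By \eqref{eq:near}, the choice $U_t:=\cD_t+(\frac14I_t-\frac3{16})\rho_t^2$ satisfies \eqref{eq:exp} with $c=1/8$.
\end{proof}

\subsubsection{Formal proof}
\textbf{Telescoping the descent.} By \eqref{eq:exp}, $\E_t[\cD_{t+1}+cg_t^2]\le\cD_t$. Also $\cD_t\ge c_0\inf F$. Hence, almost surely, $\cD_t$ converges and $\sum_tg_t^2<\infty$. By \eqref{eq:compare}, $F(w_t)$ converges, so $(w_t)$ is bounded. By \eqref{eq:subgrad} and \eqref{eq:compare},
\begin{equation}\label{eq:distg}
\dist(0,\partial F(w_{t+1}))\le Cg_t\to0 .
\end{equation}

\textbf{Identifying the cluster points.} Suppose that $w_{t_j+1}\to\bar w$. The sequence $(y_t)$ is bounded, and
\[
\cR(w_{t_j+1})+\frac1{2\eta}\|w_{t_j+1}-y_{t_j}\|^2\le\cR(\bar w)+\frac1{2\eta}\|\bar w-y_{t_j}\|^2 .
\]
Thus $\limsup_j\cR(w_{t_j+1})\le\cR(\bar w)$. With lower semicontinuity, this gives $F(\bar w)=F_\infty$. The limiting subdifferential is closed along sequences whose function values converge to $F(\bar w)$. Hence \eqref{eq:distg} gives $0\in\partial F(\bar w)$.

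\textbf{Deriving the bound.} Under \eqref{cS}, inequalities \eqref{eq:subgrad}, \eqref{eq:e} and \eqref{eq:explicit} give
\[
\eta^2\,\E\dist^2(0,\partial F(w_{t+1}))\le4\E d_t^2+36\chi^2\E n_t^2\le8\,\E[\cD_t-\cD_{t+1}].
\]
Summing over $t$ proves \eqref{eq:complexity}.\qed

\subsection{Missing proof of Theorem~\ref{thm:main}}
\textbf{Proof sketch.} i) We show that a signed power of a potential is a supermartingale if increases of the potential are sufficiently rare. ii) We verify this on blocks of rounds. iii) Centering the potential at each stationary value gives a convergent weighted series of squared steps. iv) The KL inequality bounds the weights from below, which gives \eqref{eq:summable}.

\subsubsection{Key lemmas}
Let $\varphi(x):=\sgn(x)|x|^\beta$. In the next lemma, the available decrease $B_H/4$ is revealed only gradually and can be much larger than $B_0$. This is why we require the tail bound at every intermediate time.

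\begin{lemma}[Signed descent]\label{lem:key}
Let $\cG_0\subseteq\dots\subseteq\cG_H$ be $\sigma$-fields on a finite probability space. Let $V$ be $\cG_0$-measurable, and let $0\le B_0\le\dots\le B_H$, with $B_j$ measurable for $\cG_j$. Let $z_0,\dots,z_{H-1}$ be nonnegative random variables, and put $Z_j=\sum_{l\ge j}z_l$. Suppose that
\begin{equation}\label{eq:hyp}
V'\le V-\frac14B_H+\sum_{j<H}z_jB_j,\qquad \E\big[(1+Z_j)\ind\{Z_j>\tfrac18\}\mid\cG_j\big]\le\frac\beta{112}\quad(0\le j<H).
\end{equation}
Then, with $\psi(x):=(|V|+x)^\beta-|V|^\beta$,
\[
\E\big[\varphi(V')+\tfrac1{16}\psi(B_H)\mid\cG_0\big]\le\varphi(V).
\]
\end{lemma}
\begin{proof}
Put $a=|V|$ and $h(x)=x(a+x)^{\beta-1}$, with $h(0)=0$. The function $\psi$ is increasing and concave, and $\psi(0)=0$. In particular it is subadditive.

\textbf{Three scalar inequalities.} For $x\ge0$,
\begin{equation}\label{eq:scalar}
\varphi(V)-\varphi(V-x)\ge\psi(x),\qquad \psi(x)\le h(x),\qquad \varphi(V+x)-\varphi(V)\le6h(x).
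\end{equation}
They are trivial at $x=0$, so let $x>0$. The first follows by integrating $\beta|V-y|^{\beta-1}\ge\beta(a+y)^{\beta-1}$ over $y\in[0,x]$. The second is equivalent to $a(a+x)^{\beta-1}\le a^\beta$. For the third, if $x\le a/2$, the increment is at most $x(a/2)^{\beta-1}\le3h(x)$. If $x>a/2$, the increment is at most $2x^\beta$, while $h(x)\ge x^\beta/3$.

\textbf{Isolating the rare part.} Set $B_{-1}=0$, $O_j=Z_j\ind\{Z_j>1/8\}$ and $X=\sum_{j<H}(B_j-B_{j-1})O_j$. Summation by parts gives
\[
\sum_{j<H}z_jB_j=\sum_{j<H}(B_j-B_{j-1})Z_j\le\tfrac18B_H+X .
\]
Hence $V'\le V-B_H/8+X$. If $X\le B_H/8$, then \eqref{eq:scalar} and subadditivity give $\varphi(V')\le\varphi(V)-\psi(B_H/8)+\psi(X)$. If $X>B_H/8$, then $\varphi(V')\le\varphi(V)+6h(X)$ and $\psi(B_H/8)\le h(X)$. Since $\psi(B_H/8)\ge\psi(B_H)/8$, in both cases
\begin{equation}\label{eq:path}
\varphi(V')\le\varphi(V)-\tfrac18\psi(B_H)+7h(X).
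\end{equation}

\textbf{Bounding $h(X)$.} Define $o(x)=O_j$ for $x\in(B_{j-1},B_j]$, $0\le j<H$. This function is nonincreasing on $(0,B_{H-1}]$ and has integral $X$. Therefore $X\ge x\,o(x)$. Wherever $o(x)>0$,
\[
o(x)(a+X)^{\beta-1}\le o(x)(a+x\,o(x))^{\beta-1}\le\max\{1,o(x)\}\,(a+x)^{\beta-1}.
\]
In the last step we used $a+xo\ge a+x$ for $o\ge1$, and $a+xo\ge o(a+x)$ for $o<1$. Integrating over $x$ gives
\[
h(X)\le\frac1\beta\sum_{j<H}(1+Z_j)\ind\{Z_j>\tfrac18\}\,\big(\psi(B_j)-\psi(B_{j-1})\big).
\]
The last factor is nonnegative and $\cG_j$-measurable. By \eqref{eq:hyp} and telescoping,
\[
\E[h(X)\mid\cG_0]\le\tfrac1{112}\E[\psi(B_H)\mid\cG_0].
\]
Substituting this into \eqref{eq:path} finishes the proof, because $7/112=1/16$.
\end{proof}

\begin{lemma}[Descent over a block]\label{lem:block}
Under \eqref{cA} or \eqref{cB}, there are an integer $H\ge1$ and variables $V_k$, $B_{k,j}$, $z_{k,j}$ with the following properties. For every $k$, the hypotheses of Lemma~\ref{lem:key} hold with $V=V_k$, $V'=V_{k+1}$ and $\cG_j=\cF_{kH+j}$. Moreover,
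\begin{equation}\label{eq:blockcompare}
0\le V_k-c_0F(w_{kH})\le C\rho_{kH}^2,\qquad g_t^2\le CB_{k,H}\quad(kH\le t<(k+1)H).
\end{equation}
\end{lemma}
\begin{proof}
Under \eqref{cB}, take $H=1$, $V_k=\cD_k$, $B_{k,0}=\rho_k^2$, $B_{k,1}=g_k^2$ and $z_{k,0}=I_k/4+1/16$. The first inequality of \eqref{eq:hyp} is \eqref{eq:near}. The expectation in the second is at most
\[
2\,\mathbb P(I_k>\tfrac14\mid\cF_k)\le8(1-p)\le\beta/112 .
\]
The bounds \eqref{eq:blockcompare} follow from \eqref{eq:compare}.

Now assume \eqref{cA}. Put $\ell=\log(e/\beta)$, $H=\lceil11\ell/p\rceil$ and $m=pH$. Then $11\ell\le m\le12\ell$, and
\[
\varepsilon:=162(\alpha\chi H)^2\le162(12/5000)^2<1/1024 .
\]
Define
\[
A_k=\frac{n_{kH}^2}{\alpha^2H},\qquad B_{k,j}=A_k+\sum_{l<j}d_{kH+l}^2,\qquad V_k=6\eta F(w_{kH})+\frac{A_k}4,\qquad \Pi_k=\prod_{j<H}Y_{kH+j}^2 .
\]

\textbf{The pathwise inequality.} Iterating \eqref{eq:n} and applying the Cauchy--Schwarz inequality gives
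\[
n_{kH+j}^2\le2\alpha^2HB_{k,j},\qquad A_{k+1}\le2\Pi_kA_k+2(B_{k,H}-A_k).
\]
In particular, \eqref{eq:blockcompare} holds. Summing \eqref{eq:F} over the block, we obtain
\[
V_{k+1}-V_k\le-\frac12(B_{k,H}-A_k)-\frac{A_k}4+\frac{\Pi_kA_k}2+\frac\varepsilon H\sum_{j<H}\Big(1+\frac{\zeta_{kH+j}}p\Big)B_{k,j}.
\]
The first two terms on the right add up to at most $-B_{k,H}/4$. Hence the first inequality of \eqref{eq:hyp} holds with
\[
z_{k,j}=\frac\varepsilon H\Big(1+\frac{\zeta_{kH+j}}p\Big)+\ind\{j=0\}\frac{\Pi_k}2 .
\]

\textbf{The tail bound.} Fix $j<H$. Put $W=\sum_{j\le l<H}\zeta_{kH+l}$ and $\Pi=\ind\{j=0\}\Pi_k$. Lemmas~\ref{lem:sample} and~\ref{lem:round} and the tower property give
\[
Z_j\le\frac{1+W/m}{1024}+\frac\Pi2,\qquad \E[e^{W/32}\mid\cG_j]\le e^{m/2},\qquad \E[\Pi\mid\cG_j]\le e^{-3m/4}.
\]
If $W\le63m$, then $1+Z_j\le2$, and $Z_j>1/8$ forces $\Pi>1/8$. If $W>63m$, then $1+Z_j\le2e^{(W-63m)/32}$. Therefore
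\[
\E\big[(1+Z_j)\ind\{Z_j>\tfrac18\}\mid\cG_j\big]\le16e^{-3m/4}+2e^{m/2-63m/32}\le18e^{-3m/4}\le18e^{-33/4}\beta\le\frac\beta{112}.\qedhere
\]
\end{proof}

\begin{lemma}[KL inequality along a path]\label{lem:klpath}
Let Assumptions~\ref{as:smooth}--\ref{as:kl} hold, together with \eqref{cS} or \eqref{cB}. Almost surely, $F_\infty\in\Lambda$, and there is a finite $C$, depending on the path, such that for all large $t$,
\[
|F(w_{t+1})-F_\infty|+\rho_{t+1}^2\le Cg_t^{1/\theta}.
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:sub}, the cluster set is nonempty and compact, and it consists of stationary points with value $F_\infty$. Cover it by finitely many neighborhoods from the KL property. Eventually $w_{t+1}$ lies in their union, and $F(w_{t+1})$ is as close to $F_\infty$ as each of them requires. Then \eqref{eq:distg} gives $|F(w_{t+1})-F_\infty|^\theta\le Cg_t$. Finally, $\rho_{t+1}^2\le2g_t^2\le2g_t^{1/\theta}$ as soon as $g_t\le1$.
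\end{proof}

\subsubsection{Formal proof}
\textbf{A weighted series at every level.} Fix $v\in\Lambda$. Write $b_k=B_{k,H}$ and $a_k=|V_k-c_0v|$. The hypotheses of Lemma~\ref{lem:key} are unchanged if a constant is subtracted from $V$ and $V'$. Apply the lemma to $V_k-c_0v$, take expectations and sum over $k$. Since $V_k\ge c_0\inf F$,
\[
\E\sum_k\big[(a_k+b_k)^\beta-a_k^\beta\big]\le16\big[\varphi(V_0-c_0v)-\varphi(c_0\inf F-c_0v)\big]<\infty .
\]
By concavity, the $k$-th term is at least $\beta b_k(a_k+b_k)^{\beta-1}$. Here and below, terms with $b_k=0$ are read as zero. By Fact~\ref{fact:count}, almost surely
\begin{equation}\label{eq:weighted}
\sum_k\frac{b_k}{(|V_k-c_0v|+b_k)^{1-\beta}}<\infty\qquad\text{for all }v\in\Lambda\text{ simultaneously.}
\end{equation}

\textbf{Applying the KL property.} The rest of the argument concerns a single path, so we may take $v=F_\infty$ in \eqref{eq:weighted}. The sequence $(V_k)$ is bounded, so \eqref{eq:weighted} forces $b_k\to0$. Lemma~\ref{lem:klpath} at $t=kH-1$ and \eqref{eq:blockcompare} then give, for large $k$,
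\[
|V_k-c_0F_\infty|+b_k\le C(b_{k-1}+b_k)^{1/(2\theta)} .
\]
Since $(1-\beta)/(2\theta)=1-s/2$, the numbers $\omega_k:=b_k(b_{k-1}+b_k)^{s/2-1}$ are summable. Considering the cases $b_k\ge b_{k-1}/2$ and $b_k<b_{k-1}/2$ separately gives
\[
b_k^{s/2}\le3\omega_k+2^{-s/2}b_{k-1}^{s/2}.
\]
Sum over $1\le k\le N$ and move the last term to the left. Because $2^{-s/2}<1$, this bounds $\sum_{k\le N}b_k^{s/2}$ independently of $N$. By \eqref{eq:blockcompare}, $\sum_tg_t^s<\infty$. Together with \eqref{eq:distg}, this proves \eqref{eq:summable}.

\textbf{Convergence of the iterates.} Since $s\le1$, we have $\sum_td_t<\infty$. Thus $w_t$ converges, and its limit $w^*$ is stationary by Theorem~\ref{thm:sub}. By \eqref{eq:compare}, $u_{i,t}\to0$ and $v_{i,t}\to0$. Hence $\gamma_{i,t}\to\nabla f_i(w^*)$ and $x_{i,t}\to w^*$. Almost surely every client is sampled infinitely often, so $w_{i,t}\to w^*$.

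\textbf{Deriving the rate.} The number of $t\le T$ with $\dist(0,\partial F(w_t))>t^{-1/s}$ is at most $\sum_{t\le T}t\dist^s(0,\partial F(w_t))$. This is $o(T)$ by \eqref{eq:summable} and Kronecker's lemma.\qed

\subsection{Missing proof of Theorem~\ref{thm:rate}}
\textbf{Proof sketch.} We cover $\mathcal E$ by countably many events on which the level, the starting round and the KL constant are fixed. On each of them, the expected gap satisfies the recursion of \citet{attouch2009}.

\subsubsection{Formal proof}
\textbf{Localizing.} Fix $v\in\Lambda$ and an integer $N\ge1$, and put $r_t=\cD_t-c_0v$. For $t\ge N$, let $\Omega_t\in\cF_t$ be the event that
\[
F(w_l)\ge v\quad(N\le l\le t),\qquad |r_{l+1}|^{2\theta}\le Ng_l^2\quad(N\le l<t).
\]
These events decrease to an event $\Omega_\infty$. By Lemma~\ref{lem:klpath} and \eqref{eq:compare}, the countably many events $\Omega_\infty$ obtained as $v$ and $N$ vary cover $\mathcal E$ up to a null set.

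\textbf{Deriving the recursion.} On $\Omega_t$, both $r_t$ and $U_t-c_0v$ are nonnegative. Thus \eqref{eq:exp} gives
\[
\E\big[(r_{t+1}+cd_t^2)\ind_{\Omega_{t+1}}\big]\le\E\big[(U_t-c_0v)\ind_{\Omega_t}\big]\le\E\big[(r_t-c\rho_t^2)\ind_{\Omega_t}\big].
\]
Put $\bar r_t=\E[r_t\ind_{\Omega_t}]\ge0$. By the definition of $\Omega_{t+1}$ and Jensen's inequality,
\begin{equation}\label{eq:rec}
\bar r_t-\bar r_{t+1}\ge c\,\E\big[g_t^2\ind_{\Omega_{t+1}}\big]\ge\frac cN\,\bar r_{t+1}^{\,2\theta}.
\end{equation}
In particular, $G_t:=\sum_{l\ge t}g_l^2$ satisfies $\E[G_t\ind_{\Omega_\infty}]\le\bar r_t/c$.

\textbf{Separating the two cases.} If $\theta=1/2$, then $\bar r_t$ decays geometrically. By Markov's inequality and the Borel--Cantelli lemma, $G_t$ also decays geometrically, almost surely on $\Omega_\infty$. The claim follows from $d_t\le g_t$ and \eqref{eq:distg}.

Let $\theta>1/2$, and suppose that $\bar r_{t+1}>0$. If $\bar r_{t+1}\ge\bar r_t/2$, then \eqref{eq:rec} gives
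\[
\bar r_{t+1}^{\,1-2\theta}-\bar r_t^{\,1-2\theta}\ge(2\theta-1)\,4^{-\theta}c/N .
\]
Otherwise this difference is at least $(2^{2\theta-1}-1)\bar r_N^{\,1-2\theta}$. Hence $\bar r_t=O(t^{-1/(2\theta-1)})$. Apply Markov's inequality and the Borel--Cantelli lemma at the times $t=2^k$, and use that $G_t$ is nonincreasing. Almost surely on $\Omega_\infty$,
\[
G_t=O\big(t^{-1/(2\theta-1)}\log^2t\big).
\]
With \eqref{eq:distg}, this gives the stationarity rate. The Cauchy--Schwarz inequality on dyadic intervals gives
\[
\sum_{l\ge t}d_l\le\sum_{k\ge0}\big(2^kt\,G_{2^kt}\big)^{1/2}=O\big(t^{-\frac{1-\theta}{2\theta-1}}\log t\big).
\]

\textbf{Full participation.} If $P=M$, the sequence is deterministic, and $\cD_t$ decreases to $c_0F_\infty$. Take $v=F_\infty$. For large $N$, inequality \eqref{eq:rec} then holds without expectations or indicators, and $G_t\le r_t/c$. The same computation gives the rates without logarithms.\qed

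\subsection{Missing proof of Proposition~\ref{prop:step}}
Let half of the clients have the loss $a_1w^2/(2\eta)$ and the others $a_2w^2/(2\eta)$. Here $a_1=\alpha$ and $a_2=-\alpha+2\mu$, with $0<\mu<\alpha$. Then $F(w)=\mu w^2/(2\eta)$. For a client in group $j$, the exact solution of \eqref{eq:local} gives $v_{i,t}=(\eta\gamma_{i,t}-a_jw_t)/(1+a_j)$. The expectations therefore satisfy the closed linear system
\[
\E[\eta\gamma_{i,t+1}]=\E[\eta\gamma_{i,t}]-p\,\E v_{i,t},\qquad \E w_{t+1}=\E w_t+(1+p)\E\bar v_t-\frac1M\sum_i\E[\eta\gamma_{i,t}].
\]
For $y>0$, substitution shows that
\[
\E w_t=(1+y)^t,\qquad \E[\eta\gamma_{i,t}]=\frac{p\,a_j}{p+(1+a_j)y}(1+y)^t
\]
solves this system exactly when
\[
\Gamma_\mu(y):=y+\frac{p+(1+p)y}2\sum_{j=1}^2\frac{a_j}{p+(1+a_j)y}=0 .
\]
At $\mu=0$ and for $0<y<\alpha^2-p$,
\[
\Gamma_0(y)=y-\frac{(p+(1+p)y)\,\alpha^2y}{(p+y)^2-\alpha^2y^2}\le y\Big(1-\frac{\alpha^2}{p+y}\Big)<0 .
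\]
Fix one such $y$. By continuity, $\Gamma_\mu(y)<0$ for small $\mu>0$. Since $\Gamma_\mu$ tends to $+\infty$ at infinity, it has a positive root. Initialize the algorithm on the corresponding solution. Then $\E w_t\to\infty$, and hence $\E|F'(w_t)|^2\to\infty$.\qed

\subsection{Missing proof of Proposition~\ref{prop:gamble}}
The construction uses the classical doubling strategy. The process runs in stages $j=2,3,\dots$, each of which starts at $V=0$. Put $\delta_j=j^{-1/(1-\theta)}$ and $N_j=\lceil\delta_j^{1-2\theta}\rceil$. Stage $j$ has two parts.
\begin{enumerate}[leftmargin=*]
\item Use $B=\delta_j/N_j$ until $V$ reaches $\pm\delta_j$. If it reaches $+\delta_j$, abort.
\item From $-\delta_j$, use $B=|V|$ until $V$ returns to $0$, which ends the stage. If $V$ falls below $-1$ first, abort.
\end{enumerate}
After an abort, use $B=0$ forever. Then $V_k\ge-2$ is a supermartingale, so it converges almost surely.

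By the gambler's ruin estimate, the first part aborts with probability at most $((1-\theta)/\theta)^{N_j}$. The second part aborts with probability at most
\[
\theta^{\log_2(1/\delta_j)}\le\delta_j^{(1-\theta)/\log2}=j^{-1/\log2}.
\]
Both bounds are summable in $j$, and every stage is completed with positive probability. Hence, with positive probability, all stages are completed. On that event $V_\infty=0$. The first part of stage $j$ takes at least $N_j$ steps, so it contributes at least $\sqrt{N_j\delta_j}\ge\delta_j^{1-\theta}=1/j$ to $\sum_k\sqrt{B_k}$. This series therefore diverges.

It remains to check the KL-type inequality. On a path that aborts, both of its sides eventually vanish. On any other path, $|V_k|^{2\theta}\le2B_k$ and $B_k\le1$ in both parts of every stage. Since $|V_{k+1}|\le|V_k|+B_k$, we get $|V_{k+1}|^{2\theta}\le2(|V_k|^{2\theta}+B_k^{2\theta})\le6B_k$.\qed

\end{document}
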